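# Sharp Bounds on the Derivative at Zero for Inexact Newton-Schulz Orthogonalization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Muon optimizer orthogonalizes matrices inexactly, using a composition of odd polynomials that should be steep at zero and then stay in a band $[1-\delta,1+\delta]$. Grishina, Smirnov and Rakhuba proposed the Chebyshev-type construction CANS for this task. We determine how far it can be improved among compositions with the same degrees that increase until they enter the band and never leave it. For $\delta\ge 1/5$ no improvement is possible, whatever the degrees and the depth: CANS maximizes both the derivative at zero and the image of every singular value that it leaves below the band. For small $\delta$, the largest factor by which the derivative can be increased, over all degrees and depths, is $\Theta(\sqrt{\ln(1/\delta)})$. For a fixed degree and depth at least a constant multiple of $\ln\ln(1/\delta)$, we find the optimal derivative up to constants. In this regime CANS is within a bounded factor of the optimum if and only if the degree is at most 9. From degree 11 on, explicit iterations built from Gegenbauer polynomials beat it by a power of $\ln(1/\delta)$.

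## 1. Introduction

The polar factor of a full-rank matrix with singular value decomposition $X=USV^T$ is $UV^T$. Newton-Schulz-type methods approximate it with matrix multiplications only. Let $L_d$ be the space of odd real polynomials of degree at most $2d-1$. After normalizing $X$ so that $\|X\|_2\le1$, these methods compute $U\varphi(S)V^T$ for a composition
$$\varphi=p_1\circ p_2\circ\dots\circ p_\ell,\qquad p_t\in L_{d_t},\quad d_t\ge2. \tag{1}$$

In the Muon optimizer (Jordan et al., 2024), the output singular values only need to lie in a band $[1-\delta,1+\delta]$. Since $\varphi(0)=0$, the smallest ones cannot reach the band, and they are multiplied by approximately $\varphi'(0)$. This leads to the problem of maximizing $\varphi'(0)$ for given degrees and a given tolerance $\delta$.

Grishina et al. (2025) posed this problem both for one polynomial and for compositions. Their method, Chebyshev-accelerated Newton-Schulz (CANS), solves a surrogate problem: it makes the interval that is mapped into the band as long as possible. For one polynomial they gave a sufficient condition under which this also maximizes the derivative. They did not prove that their compositions maximize the derivative, and they did not bound the loss caused by the surrogate.

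In this work we settle both questions for *admissible* compositions, which increase until they reach the band and stay in it on the rest of $[0,1]$. CANS compositions have this shape, as does the iterated Muon quintic. All comparisons are between compositions with the same degrees, in exact arithmetic. We obtain the following results.

- CANS is the unique maximizer of $\varphi'(0)$ for arbitrary degrees if $\delta\ge1/5$, for degrees at most 5 if $\delta\ge0.004$, and for cubics with any $\delta$. In these cases it brings every singular value at least as close to the band as any admissible competitor (Theorem 3.3).
- For one polynomial, the surrogate loses a factor $\Theta\big(\sqrt{\min\{d,1+\ln(1/\delta)\}}\big)$. This also holds for the constraint set used by Grishina et al. (Theorem 4.2).
- Losses do not accumulate with depth. Every CANS composition is within $O(\sqrt{1+\ln(1/\delta)})$ of the optimum, and this order is attained when one degree is proportional to $\ln(1/\delta)$ (Theorem 4.3).
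- For a fixed degree, $\delta\le 1/5$ and $\ell\ge C_d\ln\ln(1/\delta)$, the optimal derivative has order $\lambda_d^{\ell}(\ln(1/\delta))^{-\gamma_d}$, with a formula for $\gamma_d$. CANS attains this order exactly for degrees 3, 5, 7 and 9 (Theorem 4.4 and Corollary 4.5).

## 2. Related work

**Minimax compositions.** Chen & Chow (2014) studied optimally scaled cubics. Lee et al. (2022) and Amsel et al. (2025) proved that greedy minimax compositions are optimal for the uniform error on a given interval. Du & Su (2026) use the same greedy principle for polynomial circuits of high degree. Eremenko & Yuditskii (2007) found the asymptotics of the uniform error for one polynomial. These results do not control the behavior below the interval, which is our subject. We use their kind of interval comparison in (3) below.

**Derivative at zero.** Jordan et al. (2024) tuned the derivative numerically, and Shulgin et al. (2026) relate it to an effective damping parameter. In homomorphic encryption, Cheon et al. (2020) used equioscillating polynomials for their large derivative and observed numerically that it grows linearly with the degree at a fixed tolerance. The closest result to ours is Proposition 4.1(iv) of Grishina et al. (2025), which concerns one polynomial. Its condition holds for cubics, and it was checked numerically for degree 5 with $\delta\ge0.073$ and degree 7 with $\delta\ge0.201$. Our Lemma B.1 is the interpolation argument from their proof.

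**Monotone polynomials.** The higher-order Newton-Schulz polynomials belong to the Padé family of Kenney & Laub (1991). The largest derivative of a monotone polynomial is given by orthogonal polynomial kernels, an idea going back to Bernstein; see Klurman (2012). The family in Section 4.1 interpolates between these two classical constructions.

## 3. Admissible polynomials and optimality of CANS

### 3.1. Admissible polynomials

We divide the output by $1+\delta$, so that the band becomes $[\rho,1]$, where
$$\rho=\frac{1-\delta}{1+\delta},\qquad h(\rho):=\ln\frac{1+\rho}{1-\rho}=\ln\frac1\delta .$$
Throughout, $\delta\in(0,1)$ and $\rho$ are related in this way. Note that $e^{-h(\rho)}\le1-\rho\le2e^{-h(\rho)}$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

**Definition 3.1.** Let $0<\rho\le1$. An odd polynomial $\varphi$ is *$\rho$-admissible* if there is $a\in(0,1]$ such that $\varphi$ increases on $[0,a]$, $\varphi(a)=\rho$, and $\varphi([a,1])\subset[\rho,1]$. We call $a=\mathfrak a_\rho(\varphi)$ the *entry point*.

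A $\rho$-admissible polynomial is also $\rho'$-admissible for $0<\rho'\le\rho$, and $\mathfrak a_{\rho'}\le\mathfrak a_\rho$. The definition constrains only the final composition, but it passes to the factors.

**Proposition 3.2.** *A composition (1) is $\rho$-admissible if and only if, after moving nonzero constants between adjacent factors, there are $\rho_0=\rho,\rho_1,\dots,\rho_\ell$ such that each $p_t$ is $\rho_{t-1}$-admissible with entry point $\rho_t$. In that case $\mathfrak a_\rho(\varphi)=\rho_\ell$.*

*Proof.* See Appendix A. ∎

### 3.2. When CANS cannot be improved

We recall the following facts from Grishina et al. (2025, Theorem 3.1 and Propositions 3.2, 4.1). For $d\ge2$ and $0<\rho<1$, there is a unique $a=A_d(\rho)$ such that the best uniform approximation of $1$ on $[a,1]$ from $L_d$ has error $\delta$. It satisfies $0<a<\rho$. Let $Q=Q_{d,\rho}$ be this approximation divided by $1+\delta$.

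The polynomial $Q$ is characterized by $Q([a,1])\subset[\rho,1]$ together with the existence of points $a=x_0<x_1<\dots<x_d=1$ at which $Q(x_j)=\rho$ for even $j$ and $Q(x_j)=1$ for odd $j$. Hence
$$Q'(x)=S_d(\rho)\prod_{j=1}^{d-1}\Big(1-\frac{x^2}{x_j^2}\Big),\qquad S_d(\rho):=Q'(0). \tag{2}$$
So $Q$ is increasing and concave on $[0,x_1]$, and it is $\rho$-admissible with entry point $a$. By uniqueness of the best approximation, no $\rho$-admissible $p\in L_d$ has a smaller entry point.

The *CANS composition* for $\mathbf d=(d_1,\dots,d_\ell)$ is
$$\varphi_*=Q_{d_1,\rho^*_0}\circ\dots\circ Q_{d_\ell,\rho^*_{\ell-1}},\qquad \rho_0^*=\rho,\quad\rho_t^*=A_{d_t}(\rho^*_{t-1}).$$
For any chain from Proposition 3.2, induction gives
$$\rho_t\ge\rho_t^*,\quad\text{so each }p_t\text{ is }\rho^*_{t-1}\text{-admissible}. \tag{3}$$
Let $D(\mathbf d,\delta)$ be the supremum of $\varphi'(0)$ over all $\rho$-admissible compositions (1).

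**Theorem 3.3.** *Assume one of the following:*

1. *$\delta\ge1/5$;*
2. *$\delta\ge0.004$ and all $d_t\le3$;*
3. *all $d_t=2$.*

*Then every $\rho$-admissible composition $\varphi\ne\varphi_*$ of the form (1) satisfies*
$$\varphi'(0)<\varphi_*'(0)\qquad\text{and}\qquad\varphi(x)\le\varphi_*(x)\quad\text{for }0\le x\le\mathfrak a_\rho(\varphi_*).$$

*Proof.* See Appendix B. ∎

Consequently, $\operatorname{dist}(\varphi_*(\sigma),[\rho,1])\le\operatorname{dist}(\varphi(\sigma),[\rho,1])$ for every $\sigma\in[0,1]$. The comparison therefore holds for each singular value of each normalized matrix. The theorem covers the Muon tolerance $\delta=0.3$ and every combination of degree and tolerance tabulated for CANS by Grishina et al.

## 4. Polynomials with larger derivatives at $x=0$

### 4.1. Gegenbauer-type iterations

Admissibility allows the derivative to vanish below the band, and CANS never uses this freedom. We exploit it by moving some zeros of $p'$ from $x=1$ to interior double zeros. Put
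$$\nu_j=\Big(\int_0^1(1-x^2)^{j-1}dx\Big)^{-1}=\frac{(2j-1)!!}{(2j-2)!!}.$$
Induction gives $j\le\nu_j^2\le(4j-1)/3$. For $d\ge 2$, $0\le m\le\bar m:=\lfloor(d-1)/2\rfloor$ and $k=d-2m$, define
$$K(x)={}_2F_1\big(-m,\,m+k+\tfrac12;\,\tfrac32;\,x^2\big),\qquad\mu_{d,m}=\nu_{m+1}\nu_{d-m},$$
$$G_{d,m}(x)=\mu_{d,m}\int_0^x(1-s^2)^{k-1}K(s)^2\,ds\ \in L_d.$$
Here $xK(x)$ is a multiple of the Gegenbauer polynomial $C^{(k-1/2)}_{2m+1}$. The case $m=0$ is the classical Newton-Schulz polynomial, whose derivative at zero is $\nu_d$. Write $\bar\mu_d=\mu_{d,\bar m}$.

**Proposition 4.1.** *Let $G=G_{d,m}$.*

1. *$G$ increases on $[0,1]$, $G'(0)=\mu_{d,m}$, $G(1)=1$, and $G(x)>x$ on $(0,1)$.*
2. *$1-G(1-v)\le32^dv^k$ for $0\le v\le1$.*
3. *Every $p\in L_d$ that is nondecreasing on $[0,1]$ satisfies $p'(0)\le\bar\mu_d\,p(1)$. Moreover, $d/2\le\bar\mu_d\le(2d+1)/3$.*

*Proof.* See Appendix C. The inequality in part 3 is the case $x_0=0$ of Klurman (2012, Theorem 2.1). ∎

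For $k\ge2$, iterating $G$ therefore converges to $1$ on $(0,1]$ with order $k$. For example,
$$G_{6,1}'(x)=\tfrac{945}{256}(1-x^2)^3\big(1-\tfrac{11}3x^2\big)^2$$
gives an iteration of order 4 with derivative $3.69\ldots$ at zero. The Newton-Schulz polynomial of the same degree has order 6 and derivative $2.70\ldots$.

### 4.2. A single polynomial

For one polynomial, Grishina et al. maximize $p'(0)$ over the set $\mathcal P_{d,\delta}$. It consists of the $p\in L_d$ that satisfy $x\le p(x)\le1+\delta$ on $[0,1-\delta]$ and map $[1-\delta,1+\delta]$ into itself. Their surrogate solution is $(1+\delta)Q_{d,\rho}(x/(1+\delta))$, which has derivative $S_d(\rho)$ at zero.

**Theorem 4.2.** *For all $d\ge2$ and $0<\delta<1$, with absolute constants,*
$$S_d(\rho)\asymp\frac{d}{\sqrt{\min\{d,\,1+\ln(1/\delta)\}}}.$$
*In contrast, both $D((d),\delta)$ and $\max_{p\in\mathcal P_{d,\delta}}p'(0)$ lie in $[d/2,\,2d-1]$.*

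*Proof.* See Appendix D. ∎

### 4.3. Compositions of arbitrary degrees

In a composition, many factors may each lose a constant or more. The next theorem shows that these losses telescope.

**Theorem 4.3.** *There are absolute constants $c,C>0$ with the following properties.*

1. *For all $\mathbf d$ and $\delta$, $\;D(\mathbf d,\delta)\le C\sqrt{1+\ln(1/\delta)}\;\varphi_*'(0)$.*
2. *Let $\delta\le1/5$, $\ell\ge1$ and $\mathbf d=(\lceil2\ln(1/\delta)\rceil,2,\dots,2)$. Then some $\rho$-admissible composition (1) satisfies*
$$\varphi'(0)\ge c\sqrt{\ln(1/\delta)}\;\varphi_*'(0),\qquad\mathfrak a_\rho(\varphi)\le C\,\mathfrak a_\rho(\varphi_*).$$

*Proof.* See Appendix E. ∎

In part 2, an unbounded gain in the derivative costs only a bounded factor in the entry point, which is the quantity that CANS minimizes.

### 4.4. Compositions of a fixed degree

Let $\lambda_d=\max\{p'(0):p\in L_d,\ 0\le p\le1\text{ on }[0,1]\}$. For example, $\lambda_2=3\sqrt3/2$. Appendix B shows that $d<\lambda_d\le2d-1$, so $\bar\mu_d<\lambda_d$. No admissible composition of $\ell$ polynomials from $L_d$ has derivative above $\lambda_d^\ell$.

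One step of $G_{d,m}$ multiplies the number of correct digits by about $d-2m$ and gives up a factor $\lambda_d/\mu_{d,m}$ in the derivative. This motivates the exponents
$$\gamma_{d,m}=\frac{\ln(\lambda_d/\mu_{d,m})}{\ln(d-2m)},\qquad\gamma_d=\min_{m\ge0,\ d-2m\ge2}\gamma_{d,m}>0.$$

**Theorem 4.4.** *Fix $d\ge2$. There is a constant $C_d$ such that the following holds for $\delta\le1/5$, $\ell\ge C_d\ln\ln(1/\delta)$ and $\mathbf d=(d,\dots,d)$. With constants depending only on $d$,*
$$\varphi_*'(0)\asymp\frac{\lambda_d^\ell}{(\ln(1/\delta))^{\gamma_{d,0}}},\qquad D(\mathbf d,\delta)\asymp\frac{\lambda_d^\ell}{(\ln(1/\delta))^{\gamma_d}}.$$
*The second order is attained by a composition $\varphi$ that applies CANS steps first and then iterates $G_{d,m}$ for a minimizing $m$. For every level $0<r\le\rho$, it satisfies $\mathfrak a_r(\varphi)\le C_{d,r}/\varphi'(0)$.*

*Proof.* See Appendix F. ∎

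Concavity gives $\mathfrak a_r(\varphi_*)\ge r/\varphi_*'(0)$. So a gain in the derivative is also a gain of the same order in the smallest singular value that is lifted to a fixed level, such as $r=0.99$.

**Corollary 4.5.** *We have $\gamma_d=\gamma_{d,0}$ for $d\le5$ and $\gamma_d<\gamma_{d,0}$ for $d\ge6$. Hence, in the regime of Theorem 4.4, $D(\mathbf d,\delta)/\varphi_*'(0)$ stays bounded as $\delta\to0$ if and only if $2d-1\le9$. As $d\to\infty$, $\gamma_{d,0}\to1/2$, while $\gamma_d\asymp1/\ln d$.*

*Proof.* See Appendix G. ∎

## 5. Conclusion

Among admissible compositions with given degrees, CANS is exactly optimal at the tolerance $\delta=0.3$ used in Muon. A search for a larger derivative at this tolerance must therefore change the degrees or give up admissibility. At high accuracy the largest possible gain has order $\sqrt{\ln(1/\delta)}$. For sufficiently deep compositions of one degree, an unbounded gain first appears at degree 11.

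These gains are asymptotic, and we make no claim about rounding errors or training loss. The threshold $1/5$ in Theorem 3.3 is not claimed to be the smallest possible.

## References

- Amsel, N., Persson, D., Musco, C., and Gower, R. M. The Polar Express: Optimal matrix sign methods and their application to the Muon algorithm. arXiv:2505.16932, 2025.
- Borwein, P. and Erdélyi, T. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- Chen, J. and Chow, E. A stable scaling of Newton-Schulz for improving the sign function computation of a Hermitian matrix. Preprint ANL/MCS-P5059-0114, 2014.
- Cheon, J. H., Kim, D., and Kim, D. Efficient homomorphic comparison methods with optimal complexity. *ASIACRYPT*, 2020.
- Du, Z. and Su, W. Polar Switch: Fast Muon orthogonalization with polynomial circuits. arXiv:2610.26742, 2026.
- Eremenko, A. and Yuditskii, P. Uniform approximation of sgn x by polynomials and entire functions. *J. Anal. Math.* 101, 2007.
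- Grishina, E., Smirnov, M., and Rakhuba, M. Accelerating Newton-Schulz iteration for orthogonalization via Chebyshev-type polynomials. arXiv:2506.10935, 2025.
- Jordan, K., Jin, Y., Boza, V., You, J., Cesista, F., Newhouse, L., and Bernstein, J. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
- Kenney, C. and Laub, A. J. Rational iterative methods for the matrix sign function. *SIAM J. Matrix Anal. Appl.* 12, 1991.
- Klurman, O. V. Markov's problem for monotone polynomials. arXiv:1205.0846, 2012.
- Lee, E., Lee, J.-W., No, J.-S., and Kim, Y.-S. Minimax approximation of sign function by composite polynomial for homomorphic comparison. *IEEE Trans. Dependable Secure Comput.* 19, 2022.
- Shulgin, E., Laing, S., Orvieto, A., and Richtárik, P. A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton-Schulz. arXiv:2610.30280, 2026.

---

In the appendices $n=2d-1$, and $T_j$ is the Chebyshev polynomial of degree $j$. We use three classical inequalities (Borwein & Erdélyi, 1995). If $\deg p\le n$ and $|p|\le1$ on $[-1,1]$, then:

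- $|p'|\le n^2$ on $[-1,1]$ (Markov);
- $(1-x^2)p'^2\le n^2(1-p^2)$ on $[-1,1]$, and in particular $|p'(0)|\le n$ (Bernstein-Szegő);
- $|p(x)|\le|T_n(x)|$ for real $|x|\ge1$ (Chebyshev).

## A. Proof of Proposition 3.2

By induction it suffices to consider $\varphi=p\circ\psi$ with $p,\psi$ odd. If $p$ is $\rho$-admissible with entry point $a$ and $\psi$ is $a$-admissible, then $\varphi$ is $\rho$-admissible with entry point $\mathfrak a_a(\psi)$, directly from the definition.

Conversely, let $\varphi$ be $\rho$-admissible with entry point $b$. Since $\varphi>0$ on $(0,1]$, the polynomial $\psi$ has no zero there. After moving a constant into $p$, we may assume that $\psi>0$ on $(0,1]$ and $\max_{[0,1]}\psi=1$.

On $[0,b]$ the function $\varphi$ is injective, so $\psi$ is injective and hence increasing. Thus $p$ increases on $[0,a]$, where $a=\psi(b)$, and $p(a)=\rho$. For $x\in[b,1]$ we have $\psi(x)\ge a$, since otherwise $\varphi(x)<\rho$. Therefore $\psi([b,1])=[a,1]$ and $p([a,1])\subset[\rho,1]$. ∎

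## B. Proof of Theorem 3.3

Let $Q=Q_{d,\rho}$ and $a=A_d(\rho)$. We prove the following one-step statement for $d=2$, for $\rho\le2/3$, and for $d=3$ with $\rho\le249/251$:
$$p\in L_d\text{ is }\rho\text{-admissible},\ p\ne Q\ \Longrightarrow\ p'(0)<Q'(0)\text{ and }p\le Q\text{ on }[0,a]. \tag{4}$$

This implies the theorem. The numbers $\rho_t^*$ decrease, so by (3) we can apply (4) to each $p_t$ and $Q_t=Q_{d_t,\rho^*_{t-1}}$. The derivatives at zero are nonnegative and multiply. Also, $0\le y\le y'\le\rho_t^*$ implies $0\le p_t(y)\le Q_t(y)\le Q_t(y')\le\rho^*_{t-1}$, which gives the pointwise bound by induction.

**Interpolation.** For nodes $0<y_1<\dots<y_d$ and $p\in L_d$, Lagrange interpolation in $x^2$ gives
$$\frac{p(x)}x=\sum_{j=1}^dw_j\,p(y_j)\prod_{i\ne j}\Big(1-\frac{x^2}{y_i^2}\Big),\qquad w_j=\frac1{y_j}\prod_{i\ne j}\Big(1-\frac{y_j^2}{y_i^2}\Big)^{-1}. \tag{5}$$
The sign of $w_j$ is $(-1)^{j-1}$. Applying (5) to $Q-p$ with $y_j=x_j$ yields the following lemma.

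**Lemma B.1.** *Let $p\in L_d$, $p\ne Q$, satisfy $p(x_j)\le1$ for odd $j$ and $p(x_j)\ge\rho$ for even $j\ge2$. Then $p'(0)<Q'(0)$ and $p<Q$ on $(0,x_1)$.*

Thus (4) holds whenever $\mathfrak a_\rho(p)\le x_2$. This settles $d=2$, where $x_2=1$.

To treat later entry points, we use the nodes $\xi_j=\sin\frac{(2j-1)\pi}{2n}$ of M. Riesz's interpolation formula. They are the positive zeros of $\omega=(1-x^2)Y'$, where $Y(x)=\sin(n\arcsin x)$. For these nodes $w_j=-2\omega(0)/(\xi_j^2\omega'(\xi_j))$. Since $\omega'=-xY'-n^2Y$ and $Y'(1)=n^2Y(1)$, we get
$$w_j=(-1)^{j-1}nc_j,\qquad c_j=\frac2{n^2\xi_j^2}\ge\frac8{\pi^2(2j-1)^2}\ \ (j<d),\qquad c_d=\frac1{n^2}. \tag{6}$$
Taking $p=Y$ and $x=0$ in (5) shows that $\sum_j c_j=1$. By the Bernstein-Szegő inequality, $\arcsin Q(\sin\theta)$ has Lipschitz constant at most $n$. Hence
$$x_1\ge\xi_1\ge1/n. \tag{7}$$

**The case $\rho\le2/3$, $d\ge3$.**

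*Step 1: late entry forces a small derivative.* Let $p$ be $\rho$-admissible with $y:=p(\xi_1)\le\rho$. Then $y\le p(\xi_j)\le1$ for all $j$. Put $b_j=1$ for odd $j\ge3$, and $b_j=y$ otherwise. Let $E=\sum_{j\text{ even}}c_j$. Since $c_1>0.8105$, we have $c_1>E$, and so
$$p'(0)\le\sum_jw_jb_j=n\big(y(c_1-E)+1-c_1-E\big)\le n\Big(1-\frac{c_1}3-\frac{5E}3\Big)<\frac{15d}{14}. \tag{8}$$
The last inequality follows from (6), using the even indices listed below.

| $d$ | indices | lower bound on $E$ | upper bound on $1-\frac{c_1}3-\frac{5E}3$ | lower bound on $\frac{15d}{14n}$ |
|---|---|---|---|---|
| $3,4$ | $2$ | $0.0900$ | $0.580$ | $0.612$ |
| $5,\dots,8$ | $2,4$ | $0.1066$ | $0.553$ | $0.571$ |
| $\ge9$ | $2,4,6,8$ | $0.1169$ | $0.5351$ | $0.5357$ |

*Step 2: a test polynomial.* Let
$$F(\theta)=\sum_{i=0}^{d-1}\frac{\sin(2i+1)\theta}{2i+1},\qquad F'(\theta)=\frac{\sin2d\theta}{2\sin\theta}.$$
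On $[0,\pi/2]$ this function alternately rises and falls by the amounts
$$I_j=\int_0^\pi\frac{\sin s\,ds}{4d\sin\frac{s+(j-1)\pi}{2d}},\qquad j=1,\dots,d.$$
These amounts decrease in both $j$ and $d$. Evaluating them at $d=3$ gives $I_1\le14/15$ and $I_2\le14/15-2\sqrt3/5<1/4$. Letting $d\to\infty$ gives $I_1\ge\frac12\int_0^\pi\frac{\sin s}sds>0.9$.

After its first maximum, $F$ stays in $[I_1-I_2,I_1]$. Hence the polynomial $f\in L_d$ defined by $f(\sin\theta)=F(\theta)/I_1$ is $2/3$-admissible, and $f'(0)=d/I_1\ge15d/14$. In particular, $\lambda_d>d$.

By Step 1, $f(\xi_1)>\rho$. Lemma B.1 and (7) then give $Q'(0)\ge f'(0)\ge15d/14$. Applying Step 1 to $Q$ shows that $a<\xi_1$.

*Step 3: comparison.* If $p(\xi_1)>\rho$, then Lemma B.1 applies. Otherwise put $t_j=w_j(Q(\xi_j)-b_j)$. By (8), $\sum_jt_j>0$. Since $\rho\le Q(\xi_j)\le1$, we have $t_j\le0$ for $j\ge2$. For $0\le x<\xi_1$, formula (5) gives
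$$\frac{Q(x)-p(x)}x\ge\prod_{i=1}^d\Big(1-\frac{x^2}{\xi_i^2}\Big)\sum_j\frac{t_j}{1-x^2/\xi_j^2}\ge\prod_{i=2}^d\Big(1-\frac{x^2}{\xi_i^2}\Big)\sum_jt_j>0.$$
This proves (4).

**The case $d=3$, $\rho\le249/251$.** Suppose first that $p$ is not monotone on $[0,1]$. To show $p'(0)<Q'(0)$, we may assume $p'(0)>0$ and, by Lemma B.1, $\mathfrak a_\rho(p)>x_2$. Let $r>x_2$ be the first positive point where $p'$ changes sign. Then $p'=p'(0)(1-x^2/r^2)(1-\beta x^2)$ with $\beta\le r^{-2}$, so
$$1\ge p(r)\ge p'(0)\int_0^r(1-x^2/r^2)^2dx=\tfrac8{15}\,r\,p'(0).$$
Likewise, (2) gives $1=Q(x_1)\le\frac8{15}x_2Q'(0)$. Hence $p'(0)<Q'(0)$.

Next consider $g(x)=x-0.565x^3+0.139x^5$, for which $g'=(1-x^2)(1-0.695x^2)$. Its local maximum is $g(1)=0.574$, its local minimum exceeds $0.56955$, and $g(1.292)<0.574$. Thus $g(1.292x)/0.574$ is $0.9922$-admissible and not monotone. Since $0.9922>249/251$, the previous paragraph gives $Q'(0)\ge1.292/0.574>9/4$. A monotone $p$ has $p'(0)\le\bar\mu_3=9/4$ by Proposition 4.1, whose proof is independent of this appendix. So $p'(0)<Q'(0)$ in all cases.

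For the pointwise bound we may assume $\max_{[0,1]}p=1$, since dividing by the maximum preserves admissibility. We may again assume $\mathfrak a_\rho(p)>x_2$. The polynomial $Q-p$ has at most two positive zeros, counted with multiplicity. It is positive just to the right of $0$ and on $[a,x_2]$, and it is nonpositive where $p=1$. So it has a zero in $(x_2,1]$ and an even number of zeros in $(0,a)$. That number must be zero. ∎

**Remark B.2.** The constant $0.004$ cannot be replaced by $0.0036$. The polynomial $g=x-\frac{17}{30}x^3+\frac7{50}x^5$ has local maximum $g(1)=43/75$ and local minimum $0.56915\ldots$, and it returns to $43/75$ at some $b<1.29$. By equioscillation, $g(bx)/g(1)=Q_{3,\rho}$ with $\delta=0.00365\ldots$. Its derivative at zero is less than $9/4$, which is the derivative of the admissible polynomial $G_{3,1}=(9x-10x^3+5x^5)/4$.

## C. Proof of Proposition 4.1

Let $W=(1-x^2)^{k-1}$, and let all integrals be over $[0,1]$. Since $xK$ is the orthogonal polynomial of degree $2m+1$ for $W$ on $[-1,1]$, the polynomial $K$ has $m$ simple zeros $z_1,\dots,z_m$ in $(0,1)$, and
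$$\int WKx^2g=0\quad\text{for all even }g\text{ with }\deg g\le2m-2. \tag{9}$$
Thus $K$ uniquely minimizes $\int W\tilde K^2$ among even $\tilde K$ with $\deg\tilde K\le2m$ and $\tilde K(0)=1$. Also $\int WK^2=\int WK$.

**Part 1.** We have $\int Wx^{2i}=(\frac12)_i/(\nu_k(k+\frac12)_i)$. The Pfaff-Saalschütz identity
$${}_3F_2(-m,\alpha,\beta;\,\gamma,1+\alpha+\beta-\gamma-m;\,1)=\frac{(\gamma-\alpha)_m(\gamma-\beta)_m}{(\gamma)_m(\gamma-\alpha-\beta)_m},$$
with $\alpha=m+k+\frac12$, $\beta=\frac12$ and $\gamma=\frac32$, gives
$$\int WK=\frac1{\nu_k}\cdot\frac{(k)_m}{(k+\frac12)_m}\cdot\frac{m!}{(\frac32)_m}=\frac1{\nu_{k+m}\nu_{m+1}}.$$
Hence $G(1)=1$. For $0<y<1$,
$$\frac{G(y)}y=\mu_{d,m}\int W(yx)K(yx)^2dx\ge\mu_{d,m}\int W(x)K(yx)^2dx\ge1.$$
The first inequality is strict if $k\ge2$, and the second is strict if $m\ge1$. One of these holds because $d\ge2$.

**Part 2.** The coefficient of $x^{2i}$ in $K$ has modulus at most $\binom mi\binom{m+k+i}i\le\binom mi2^d$. So $K^2\le4^{m+d}\le8^d$ on $[0,1]$. We also have $\mu_{d,m}\le2^d$, and $W\le2^dv^{k-1}$ on $[1-v,1]$. Integrating over $[1-v,1]$ gives the claim.

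**Part 3.** We establish a Gauss-Lobatto-type formula, valid for all $p\in L_d$:
$$p(1)=\frac{p'(0)}{\mu_{d,m}}+\sum_{i=1}^m\beta_ip'(z_i)+\sum_{j=1}^{k-1}\alpha_jp^{(j)}(1). \tag{10}$$
Here $\beta_i>0$, and $(-1)^k\alpha_{k-1}>0$ if $k\ge2$.

Suppose that all the functionals on the right vanish at $p$. Then $p'=WKx^2g$ with $g$ as in (9), and so $p(1)=0$. Hence $p(1)$ is a linear combination of these functionals. Substituting
$$p'=WK^2,\qquad p'=\frac{x^2WK^2}{(x^2-z_i^2)^2},\qquad p'=x^2(1-x^2)^{k-2}K^2$$
gives, respectively, the first coefficient, the sign of $\beta_i$ and the sign of $\alpha_{k-1}$.

For $m=\bar m$ we have $k\le2$. Then all terms on the right of (10) are nonnegative for nondecreasing $p$, which proves the inequality. The bounds on $\bar\mu_d$ follow from those on $\nu_j$. ∎

We also need a version of part 3 for admissible polynomials.

**Lemma C.1.** *If $p\in L_d$ is $(1-u)$-admissible, then $p'(0)\le\bar\mu_d(1+n^3\sqrt u)$.*

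*Proof.* Let $1-v$ be the entry point. We may assume $v>0$. On $[1-v,1]$, Markov's inequality gives $|p'|\le n^2u/v$. On the same interval $p'\ge-n^4v$, because $p'(1-v)\ge0$ and $|p''|\le n^4$. Hence $p'\ge-n^3\sqrt u$ on $[0,1]$. Apply part 3 to $p(x)+n^3\sqrt u\,x$. ∎

## D. Proof of Theorem 4.2

The polynomial $G=G_{d,\bar m}$ is $\rho$-admissible for every $\rho$, and $(1+\delta)G(x/(1+\delta))\in\mathcal P_{d,\delta}$ by Proposition 4.1. This gives the lower bound $d/2$ for both optimal values. The Bernstein-Szegő inequality gives the upper bound $2d-1$.

It remains to estimate $S=S_d(\rho)$. Write $a=A_d(\rho)$, $h=h(\rho)$ and $N=\min\{d,1+h\}$.

**The entry point.** We claim that
$$\frac hn\le h(a)\le\frac{h+\ln2}d. \tag{11}$$
The function $(1+\rho^2-2Q^2)/(1-\rho^2)$ is a polynomial of degree $n$ in $x^2$. It has modulus at most $1$ on $[a,1]$ and equals $\cosh h$ at $0$. Since $\frac{1+a^2}{1-a^2}=\cosh h(a)$, Chebyshev's inequality gives $\cosh h\le\cosh(nh(a))$. This is the left bound.

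For the right bound, let $U(x)=T_d\big(\frac{1+a^2-2x^2}{1-a^2}\big)$ and
$$p(x)=\frac{2x}\pi\int_0^\infty\frac{1-U(x)/U(\mathrm is)}{x^2+s^2}\,ds.$$
The integrand is a polynomial of degree $d-1$ in $x^2$, so $p\in L_d$. We have $U(\mathrm is)\ge U(0)=\cosh(dh(a))$, so $|p-1|\le1/U(0)$ on $[a,1]$. Therefore $e^{-h}=\delta\le2e^{-dh(a)}$.

**The alternance points.** Let $\eta_i=\big(a^2+(1-a^2)\sin^2\frac{i\pi}{2d}\big)^{1/2}$ for $0\le i\le d$, so that $U(\eta_i)=(-1)^i$. We claim that
$$\eta_{j-1}\le x_j\le\eta_{j+1},\qquad1\le j\le d-1.$$
Put $Z=(1+\delta)Q-1$. Then $|Z|\le\delta$ on $[a,1]$, and $Z$ takes the values $\pm\delta$ alternately at the points $x_i$.

Suppose $\eta_{j+1}<\tau<x_j$, and consider $Z\pm\delta(\tau/x)U$. The second term determines the sign at $\eta_0,\dots,\eta_{j+1}$, and the first determines it at $x_j,\dots,x_d$. For one choice of $\pm$, the signs alternate at all these $d+3$ points, which gives $d+2$ positive zeros. But the function is a combination of only $d+2$ powers of $x$, contradicting Descartes' rule of signs.

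If $x_j<\tau<\eta_{j-1}$, the same argument applies to $Z\pm\delta(x/\tau)U$ at the points $x_0,\dots,x_j,\eta_{j-1},\dots,\eta_d$. This proves the claim, and hence
$$\max\Big\{a,\frac{j-1}d\Big\}\le x_j\le a+\frac{\pi(j+1)}{2d}. \tag{12}$$

**The derivative.** Let $\sigma^2=\sum_{j=1}^{d-1}x_j^{-2}$. By (2),
$$S(1-\sigma^2x^2)\le Q'(x)\le Se^{-\sigma^2x^2}\quad\text{on }[0,x_1].$$
Integrate the left bound up to $1/\sigma\le x_1$ and the right bound up to $x_1$. This gives $\sigma\le S\le3\sigma/2$.

By (11), $a\le N/d$. So (12) gives $x_j\le5N/d$ for $j\le\lceil N/2\rceil\le d-1$, and $\sigma^2\ge d^2/(50N)$.

If $h<1$, the upper bound follows from $S\le n$. If $h\ge1$, then (11) gives $a\ge\tanh(h/(4d))\ge cN/d$, and (12) gives
$$\sigma^2\le a^{-2}+\int_0^\infty\min\{a^{-2},d^2s^{-2}\}\,ds=a^{-2}+\frac{2d}a\le\frac{Cd^2}N.\qquad∎$$

We record one more consequence of (2). Using $a\le x_j\le1$, we get $1=Q(x_1)\le S/\nu_d$ and $1\ge Q(a)\ge Sa/\nu_d$. Thus
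$$\nu_d\le S_d(\rho)\le\nu_d/A_d(\rho). \tag{13}$$

## E. Proof of Theorem 4.3

**Part 1.** By Theorem 3.3 we may assume $\delta<1/5$. Let $h_t=h(\rho_t^*)$. Let $R_t$ be the largest ratio $p'(0)/S_{d_t}(\rho^*_{t-1})$ over $\rho^*_{t-1}$-admissible $p\in L_{d_t}$. By (3),
$$D(\mathbf d,\delta)/\varphi_*'(0)\le\prod_tR_t.$$
Theorem 4.2 gives $R_t\le C\sqrt{1+h_{t-1}}$, and Theorem 3.3 gives $R_t=1$ if $h_{t-1}\le\ln5$.

Call step $t$ *accurate* if $h_{t-1}\ge Md_t$, where $M\ge2$ is an absolute constant chosen below. Consider such a step and write $d=d_t$. We have $(\bar\mu_d/\nu_d)^2\le\nu_{\bar m+1}^2\le(2d+1)/3\le5d/6$. Lemma C.1, (13) and (11) therefore give
$$R_t^2\le\frac{5d}6\big(1+\sqrt2\,n^3e^{-Md/2}\big)^2,\qquad\frac{h_{t-1}}{h_t}\ge\frac d{1+1/M}.$$
Fix $M$ so large that these bounds imply $R_t^2\le h_{t-1}/h_t$ for all $d\ge2$.

Let $\tau\ge0$ be maximal such that steps $1,\dots,\tau$ are accurate. Then $\prod_{t\le\tau}R_t\le\sqrt{h_0/h_\tau}$. Also $h_\tau\ge1$, by (11) if $\tau\ge1$ and by $h_0>\ln5$ otherwise. If $\tau=\ell$, we are done.

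Otherwise $R_{\tau+1}\le C\sqrt{2h_\tau}$, and (11) gives $h_{\tau+1}\le M+1$. Moreover, (11) gives $h_t-\ln2\le(h_{t-1}-\ln2)/2$ for all $t$. So only a bounded number of later steps have $R_t>1$, and each of them has $R_t\le C\sqrt{M+2}$. The whole product is $O(\sqrt{h_0})$.

For part 2 we need the behavior of CANS at a fixed tolerance.

**Lemma E.1.** *Let $\psi$ be the CANS composition of $\ell\ge0$ polynomials from $L_d$ for the level $\rho$. Then $\psi'(0)\le\lambda_d^\ell$ and $\mathfrak a_\rho(\psi)\ge\rho\lambda_d^{-\ell}$. If $\rho\le\bar\rho<1$, both inequalities are sharp up to constants depending only on $d$ and $\bar\rho$.*

*Proof.* Write $\lambda=\lambda_d$, $S=S_d(\rho)$ and $a=A_d(\rho)$. Concavity gives $\rho\le Sa$, and $S\le\lambda$. The two inequalities follow.

Let $P$ attain $\lambda$. If $n\rho\le1$, then by (7) we can apply Lemma B.1 to $(1-n\rho)P+n\rho x$. This gives $S\ge(1-n\rho)\lambda$. Since $|Q''|\le n^4$ and $a<\rho$, we also have $\rho\ge a(S-n^4\rho)$. So for small $\rho$,
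$$S=\lambda(1+O(\rho)),\qquad a=\frac\rho\lambda(1+O(\rho)).$$
For all $\rho$ we have $S\ge1$ and $a<\rho$.

The cubic $g=(3x-x^3)/2$ is $\rho$-admissible for every $\rho$, so $\rho_t^*\le g^{-1}(\rho^*_{t-1})$. Hence $\rho_t^*\to0$ geometrically, uniformly for $\rho\le\bar\rho$. The products of the error factors are therefore bounded above and below. ∎

**Part 2.** Let $h=\ln(1/\delta)$, $d=\lceil2h\rceil\le3h$ and $m=\lfloor d/4\rfloor$. Then $k\ge d/2\ge h$ and $\mu_{d,m}\ge\sqrt{(m+1)(d-m)}\ge d/3$. For $v_0=1/(1024e)$, Proposition 4.1 gives
$$1-G_{d,m}(1-v_0)\le(1024v_0)^k\le e^{-h}\le1-\rho.$$
Let $\psi$ be the CANS composition of $\ell-1$ cubics for the level $1-v_0$. Then $\varphi=G_{d,m}\circ\psi$ is $\rho$-admissible. By Lemma E.1,
$$\varphi'(0)\ge c\,d\,\lambda_2^{\ell-1},\qquad\mathfrak a_\rho(\varphi)\le C\lambda_2^{1-\ell}.$$
For CANS, (11) gives $h(\rho_1^*)\ge1/6$. Theorem 4.2 and Lemma E.1 then give
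$$\varphi_*'(0)\le C\sqrt d\,\lambda_2^{\ell-1},\qquad\mathfrak a_\rho(\varphi_*)\ge c\lambda_2^{1-\ell}.\qquad∎$$

## F. Proof of Theorem 4.4

Unless indicated otherwise, constants depend only on $d$. Write $\lambda=\lambda_d$, $\gamma=\gamma_d$ and $h_0=\ln(1/\delta)$. The next lemma shows that a step which contracts like an iteration of order $k$ cannot have a much larger derivative than $G_{d,m}$.

**Lemma F.1.** *Let $p\in L_d$ be $(1-u)$-admissible with entry point $1-v$, where $0<u\le1/2$ and $v>0$.*

1. *$h(1-u)\le d\,h(1-v)+C$.*
2. *If $k=d-2m\ge2$ with $m\ge0$, and $s=\max\{v,(u/v^{k-2})^{1/2}\}$, then $p'(0)\le\mu_{d,m}(1+Cs)$.*

*Proof.* Markov's inequality on $[1-v,1]$ gives $|p^{(j)}(1)|\le Cu/v^j$ for $j\ge1$.

The expression $\sum_{j=1}^d|p^{(j)}(1)|$ is a norm on $L_d$. Indeed, if it vanishes, then $(1-x^2)^d$ divides $p'$, so $p=0$. Hence $1/2\le p(1)\le Cu/v^d$, which proves part 1.

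For part 2, we may assume $s<1$ and $1-s>z_i$ for all $i$, because otherwise the claim follows from $p'(0)\le n$. Then $p'(z_i)\ge0$ and $p'(1-s)\ge0$. For $1\le j\le k-2$ we have $|p^{(j)}(1)|\le Cs^2v^{k-2-j}\le Cs^{k-j}$. All derivatives of $p$ at $1$ are bounded, so Taylor's formula gives
$$0\le p'(1-s)=\frac{(-s)^{k-2}}{(k-2)!}\,p^{(k-1)}(1)+O(s^{k-1}).$$
Thus $(-1)^kp^{(k-1)}(1)\ge-Cs$. Substituting into (10) gives $1\ge p'(0)/\mu_{d,m}-Cs$. ∎

Let $H$ be a sufficiently large constant. If $h_0<H$, both order estimates follow from Lemma E.1 and $D(\mathbf d,\delta)\le\lambda^\ell$. In the next two parts we therefore assume $h_0\ge H$.

**The derivative of CANS.** Let $h_t=h(\rho_t^*)$. By (11) and Lemma F.1, $|h_{t-1}-dh_t|\le C$ as long as $h_{t-1}\ge H$. So the first index $\tau$ with $h_\tau<H$ satisfies $\tau=\log_dh_0+O(1)$, and $\tau\le\ell$ if $C_d$ is large.

For $t\le\tau$ we have $h_t\ge(3/2)^{\tau-t}$, so $\prod_{t\le\tau}\rho_t^*\ge c$. By (13), the first $\tau$ factors contribute $\asymp\nu_d^\tau$. By Lemma E.1, the others contribute $\asymp\lambda^{\ell-\tau}$. Since $\nu_d=\mu_{d,0}$, we obtain $\varphi_*'(0)\asymp\lambda^\ell h_0^{-\gamma_{d,0}}$.

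**Upper bound for all admissible compositions.** Take a chain from Proposition 3.2. Set $r_0=\rho$ and $r_t=\min\{r_{t-1},\mathfrak a_{r_{t-1}}(p_t)\}$. By induction $r_t\le\rho_t$, so $p_t$ is $r_{t-1}$-admissible and the definition makes sense. Redefine $h_t=h(r_t)$. This sequence is finite and nonincreasing.

We claim that, for $h=h_{t-1}\ge H$ and $h'=h_t$,
$$p_t'(0)\Big(\frac h{h'}\Big)^\gamma\le\lambda\exp\Big(\frac C{\sqrt{h'}}-\frac C{\sqrt h}\Big). \tag{14}$$
Choose $\kappa>0$ with $\bar\mu_d(1+\kappa)^{1+\gamma}\le\lambda$. For large $H$, Lemma C.1 gives
$$p_t'(0)\le\bar\mu_d(1+\kappa)\le\lambda(1+\kappa)^{-\gamma}. \tag{15}$$
This proves (14) when $h\le(1+\kappa)h'$.

Now let $h>(1+\kappa)h'$. Then $r_t$ is the entry point of $p_t$ for the level $r_{t-1}$, and Lemma F.1 gives $h\le dh'+C$. In particular, $h'$ is large when $H$ is large. Let $k$ be the smallest number of the form $d-2m\ge2$ such that
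$$h\le kh'+\sqrt{h'}.$$
It exists because $k=d$ qualifies.

We have $h-(k-2)h'\ge\sqrt{h'}$. For $k\ge4$ this follows from minimality, and for $k\le3$ it follows from $h>(1+\kappa)h'$. Since $u\le2e^{-h}$ and $e^{-h'}\le v\le2e^{-h'}$, the number $s$ in Lemma F.1 is at most $2e^{-\sqrt{h'}/2}$. By the definition of $\gamma$, we also have $\mu_{d,m}k^\gamma\le\lambda$. Therefore
$$p_t'(0)\Big(\frac h{h'}\Big)^\gamma\le\mu_{d,m}(1+Cs)\Big(k+\frac1{\sqrt{h'}}\Big)^\gamma\le\lambda\Big(1+\frac C{\sqrt{h'}}\Big).$$
As $h>(1+\kappa)h'$, this gives (14) after increasing $C$.

Suppose there is a first index $\tau\le\ell$ with $h_\tau<H$. Then $h_\tau\ge1$ by Lemma F.1. Multiply (14) over $t\le\tau$, and bound each remaining derivative by $\lambda$. Both the ratios and the exponents telescope, so $\varphi'(0)\le C\lambda^\ell h_0^{-\gamma}$.

If there is no such index, then (15) gives $\varphi'(0)\le\lambda^\ell(1+\kappa)^{-\gamma\ell}$. This is at most $\lambda^\ell h_0^{-\gamma}$ when $\ell\ge\ln h_0/\ln(1+\kappa)$.

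**A matching construction.** Let $m$ attain $\gamma$. Put $G=G_{d,m}$, $\mu=\mu_{d,m}$, $k=d-2m\ge2$ and $B=32^d$. Define $v_0=1/(eB)$ and $v_{i+1}=1-G(1-v_i)$. Proposition 4.1 gives $Bv_{i+1}\le(Bv_i)^k$. For $j=\lceil\log_kh_0\rceil$, it follows that $v_j\le e^{-h_0}\le1-\rho$. Also $j\le\ell$ if $C_d$ is large.

Let $\psi$ be the CANS composition of depth $\ell-j$ for the level $1-v_0$. Then $\varphi=G^{\circ j}\circ\psi$ is $\rho$-admissible, and Lemma E.1 gives
$$\varphi'(0)\asymp\mu^j\lambda^{\ell-j}\asymp\lambda^\ell h_0^{-\gamma}.$$

Finally, fix $0<r\le\rho$. We have $G(x)>x$ on $(0,1)$ and $G(x)=\mu x+O(x^3)$ with $\mu>1$. So the $j$-th preimage of $r$ under $G$ is at most $C_{d,r}\mu^{-j}$. It is also at most $1-v_0$. Up to its entry point, $\psi$ is concave, so Lemma E.1 gives $\psi(x)\ge c\lambda^{\ell-j}x$ there. Hence $\mathfrak a_r(\varphi)\le C_{d,r}/\varphi'(0)$. ∎

## G. Proof of Corollary 4.5

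For $d=2,3$ only $m=0$ occurs in the definition of $\gamma_d$, and for $d=4,5$ only $m=0,1$ occur. Since $\mu_{d,1}/\mu_{d,0}=(3d-3)/(2d-1)$, for $d\ge4$ we have
$$\gamma_{d,1}<\gamma_{d,0}\iff\gamma_{d,0}<\zeta_d:=\frac{\ln\frac{3d-3}{2d-1}}{\ln\frac d{d-2}}.$$
The sequence $\zeta_d$ is increasing. We check four cases.

- For $d=4$, we have $\lambda_4>4$ and $\nu_4=35/16$. So $\gamma_{4,0}>0.43$, while $\zeta_4<0.37$.
- For $d=5$, composing two cubics gives $\lambda_5\ge\lambda_2^2=27/4$, and $\nu_5=315/128$. So $\gamma_{5,0}>0.62$, while $\zeta_5<0.57$.
- For $d=6$, dropping the negative terms in (5) with the weights (6) gives $\lambda_6\le11(1-c_2)<10.01$, and $\nu_6=693/256$. So $\gamma_{6,0}<0.74$, while $\zeta_6>0.76$.
- For $d\ge7$, we have $\lambda_d/\nu_d\le2\sqrt d$. So $\gamma_{d,0}\le\frac12+\frac{\ln2}{\ln7}<0.86$, while $\zeta_d\ge\zeta_7>0.96$.

This proves the threshold.

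Since $\lambda_d\asymp d$ and $\nu_d\asymp\sqrt d$, we get $\gamma_{d,0}\to1/2$. For every $m$ we have $\lambda_d/\mu_{d,m}\ge3d/(2d+1)\ge6/5$, so $\gamma_d\ge\ln(6/5)/\ln d$. For $d\ge4$, the choice $m=\lfloor d/4\rfloor$ has $\mu_{d,m}\ge d/3$ and $d-2m\ge d/2$. This gives $\gamma_d\le\ln6/\ln(d/2)$. ∎
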